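# A Short Proof of the Residual Sensitivity Guarantees for Self-Join-Free Multi-Way Joins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Residual sensitivity, introduced by Dong and Yi, calibrates the noise for releasing the size of a self-join-free multi-way join under tuple-level differential privacy. They proved that it is a $\beta$-smooth upper bound on local sensitivity, is computable in time polynomial in the data size, is within a constant factor of smooth sensitivity, and never exceeds elastic sensitivity. We give a short, self-contained proof of these guarantees. To each instance we attach a multilinear polynomial whose gradient determines the residual sensitivity. A change of one tuple is dominated by a shift of one variable, and both comparisons follow by bounding the gradient by a product. With $n_P\ge 2$ private relations, the argument also divides the approximation factor by at least $(n_P-1)^{n_P-1}$. The new factor is the best possible one that depends only on $n_P$ and $\beta$.

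**KEYWORDS:** Differential privacy, join size, smooth sensitivity, multilinear polynomial

## 1 INTRODUCTION

A hospital that wants to report how often diagnoses are accompanied by insured prescriptions might run the following query over four private tables:

```
SELECT count(*)
FROM Visit, Diagnosis, Prescription, Claim
WHERE Visit.VID = Diagnosis.VID
  AND Visit.VID = Prescription.VID
  AND Prescription.RxID = Claim.RxID
```

One row of `Visit` can take part in arbitrarily many results, so no fixed amount of noise makes this count differentially private [3]. The noise has to depend on the instance, and it has to vary slowly enough that its scale does not itself leak information. Residual sensitivity [1] supplies such a scale. This paper gives a simpler explanation of why it works.

### 1.1 Previous Work

*Smooth sensitivity.* Nissim et al. [8] showed that noise may be scaled to any upper bound on the local sensitivity that changes by at most a factor $e^\beta$ between neighboring instances. The least such bound is the smooth sensitivity $SS_q$. Its definition ranges over all instances, which makes it expensive to evaluate.

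*Elastic sensitivity.* Johnson et al. [5] obtained a cheap bound $ES_q$ by multiplying the maximum frequencies of join attributes. It can exceed $SS_q$ by a factor polynomial in the data size [1].

*Residual sensitivity.* Dong and Yi [1] defined $RS_q$ through maximum group sizes of subqueries. For self-join-free queries with $n_P$ private relations, they proved that it is a smooth upper bound, that it is computable in polynomial time, that $RS_q\le ES_q$, and that

$$RS_q(\mathbf I)\le\left(\frac{2(n_P-1)}{\beta e^{1-\beta}}\right)^{n_P-1}SS_q(\mathbf I).\tag{1}$$

Their proof uses thirteen auxiliary statements. It bounds the change of a maximum group size under one update, then under many updates to one relation, and then, by induction, under arbitrary updates. This gives an estimate of the local sensitivity at each distance $k$, which is proved smooth and compared with the true value at distance $n_P-1$. The comparison with $ES_q$ needs a separate analysis of residual join trees.

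### 1.2 Our Proof: One Polynomial

Let $q$ be any self-join-free join with $n_P\ge1$ private relations, let $\beta>0$, and put

$$c_\beta=\max_{k\in\{0,1,2,\dots\}}e^{-\beta k}(1+e^\beta k).$$

We prove the following, with $RS_q$ exactly as defined in [1].

1. **Smoothness.** $RS_q$ is a $\beta$-smooth upper bound on local sensitivity (Theorem 4.4).
2. **Efficiency.** For fixed $q$, it can be computed in time polynomial in the data size and $1/\beta$ (Theorem 4.5).
3. **Approximation.** $SS_q\le RS_q\le c_\beta^{\,n_P-1}SS_q$, and $c_\beta\le 2/(\beta e^{1-\beta})$. This implies (1) (Theorem 5.2).
4. **Dominance.** $RS_q\le ES_q$, where the distance parameter in $ES_q$ ranges over all nonnegative integers (Theorem 5.4).

Two ideas shorten the argument. First, a maximum group size is the largest join size obtainable by replacing certain relations with single tuples. In this form no boundary attributes or witnesses have to be tracked. Second, these numbers are the coefficients of a multilinear polynomial, and $RS_q$ is a discounted maximum of its gradient. Smoothness is then a shift of one variable, and each of the two comparisons is an application of the distributive law. The induction over updates, the estimates at distance $k$, and the residual join trees all disappear.

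The shorter proof also gives a better constant. For the query above and $\beta=0.1$, the factor in (1) is about 14,500, whereas $c_\beta^3<89$. Proposition 5.3 shows that $c_\beta^{\,n_P-1}$ cannot be lowered in general.

Section 2 attributes the ingredients, and Section 3 fixes notation. The proof is in Sections 4 and 5. Appendix A derives a by-product: when both $q$ and $\beta$ are fixed, $SS_q$ itself can be computed in polynomial time.

## 2 RELATED WORK

The closest work is [1], and the elementary facts beneath our proof appear there in other forms. Our Lemma 4.2 corresponds to [1, Theorem 4.5 and Lemma 4.6], and inequality (7) to [1, Lemma 4.10]. The decrement in Theorem 4.5 is the idea of [1, Lemma 4.12]. Lemma 5.1 sharpens [1, Lemma 5.1] using the same insertion of tuples. Dong and Yi also remark, after their Theorem 3.4, that a base case and a one-step inequality suffice for smoothness. The root-to-leaf count in Theorem 5.4 goes back to Johnson et al. [5]. We prove all of these facts from the definitions. Our contribution is the reformulation that makes them short, the product bound that replaces the distance-$k$ comparison, and the resulting optimal constant.

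Later work extends or applies residual sensitivity. Dong and Yi [2] handle self-joins, importing the multi-update bound of [1]. Sadia et al. [9] adapt the distance-vector argument to another notion of neighbors. Wu et al. [11] introduce a relaxed version for differentially oblivious joins, Zhang et al. [12] estimate join sensitivities by sampling and sketching, and Ghazi et al. [4] study synthetic data over joins. Local sensitivity of joins was studied by Tao et al. [10]. We know of no earlier proof of the guarantees above that is shorter than the one given here.

Controlling a multilinear function through its largest mixed derivatives is familiar from the concentration inequalities of Kim and Vu [7]. In differential privacy, Karwa et al. [6] used the sensitivity of the local sensitivity. Comparing polynomials coefficient by coefficient is the classical method of majorants.

## 3 PRELIMINARIES

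### 3.1 Multi-way Joins

Throughout, $q=R_1(\mathbf x_1)\bowtie\cdots\bowtie R_n(\mathbf x_n)$ is a natural join of distinct relations, and every attribute has a nonempty domain. An instance $\mathbf I=(I_1,\dots,I_n)$ consists of finite sets of tuples, $N$ in total. Running times treat $q$ as fixed and arithmetic as unit cost. We write $[n]=\{1,\dots,n\}$, $\bar F=[n]-F$, and $\mathbb N=\{0,1,2,\dots\}$.

For any $t\in\mathbf{dom}(\mathbf x_j)$, in $I_j$ or not, let $\mathbf I[j\leftarrow t]$ be $\mathbf I$ with $I_j$ replaced by $\{t\}$. We say that $R_j$ is *pinned* to $t$. Each join result uses exactly one tuple of $I_j$, so

$$|q(\mathbf I)|=\sum_{t\in I_j}|q(\mathbf I[j\leftarrow t])|.\tag{2}$$

In particular, enlarging a relation never decreases the join size.

### 3.2 Smooth Sensitivity

A nonempty set $P\subseteq[n]$ indexes the private relations, and $n_P=|P|$. A *step* inserts, deletes, or replaces one tuple of a private relation. Two instances are *neighbors* if they are one step apart, and $d(\mathbf I,\mathbf I')$ is the least number of steps between them. The *local sensitivity* $LS_q(\mathbf I)$ is the largest change in $|q(\mathbf I)|$ caused by one step.

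*Definition 3.1 ([8]).* A function $S$ is a *$\beta$-smooth upper bound* if $S(\mathbf I)\ge LS_q(\mathbf I)$ for all $\mathbf I$, and $S(\mathbf I')\le e^\beta S(\mathbf I)$ for all neighbors $\mathbf I,\mathbf I'$. The *smooth sensitivity* is

$$SS_q(\mathbf I)=\sup_{\mathbf I'}e^{-\beta d(\mathbf I,\mathbf I')}LS_q(\mathbf I'),$$

where $\mathbf I'$ ranges over instances with the same public relations as $\mathbf I$.

Every $\beta$-smooth upper bound satisfies $S\ge SS_q$, since $LS_q(\mathbf I')\le S(\mathbf I')\le e^{\beta d(\mathbf I,\mathbf I')}S(\mathbf I)$.

The link to privacy, which our proofs do not use, is as follows. If $\beta=\varepsilon/10$ and $\eta$ has density proportional to $1/(1+z^4)$, then releasing $|q(\mathbf I)|+10S(\mathbf I)\eta/\varepsilon$ is $\varepsilon$-differentially private [8].

## 4 RESIDUAL SENSITIVITY

### 4.1 The Definition

For $E\subseteq[n]$, let $q_E$ be the join of the relations indexed by $E$. Its *boundary* $\partial q_E$ consists of its attributes that also occur in a relation outside $E$. Let

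$$T_E(\mathbf I)=\max_{t\in\mathbf{dom}(\partial q_E)}|q_E(\mathbf I)\ltimes t|$$

be the size of the largest group when $q_E(\mathbf I)$ is grouped by its boundary. The empty join has one result, so $T_\emptyset=1$.

For $\mathbf s\in\mathbb N^P$, write $|\mathbf s|=\sum_j s_j$ and $\mathbf s^F=\prod_{j\in F}s_j$, and let $\mathbf e_j$ be the $j$th unit vector. The *residual sensitivity* is

$$RS_q(\mathbf I)=\sup_{\mathbf s\in\mathbb N^P}\ \max_{i\in P}\ e^{-\beta|\mathbf s|}\sum_{F\subseteq P-\{i\}}T_{[n]-\{i\}-F}(\mathbf I)\,\mathbf s^F.\tag{3}$$

This is formula (20) of [1] with its formula (16) substituted. As in [1], the optional cap on global sensitivity is set to $\infty$.

### 4.2 Pinning Relations

For $F\subseteq P$, let $D_F(\mathbf I)$ be **the largest join size obtainable from $\mathbf I$ by pinning each relation in $F$ to one tuple**.

**Lemma 4.1.** $D_F(\mathbf I)=T_{\bar F}(\mathbf I)$.

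*Proof.* If two pins disagree on a shared attribute, the join is empty. Otherwise the pins merge into one tuple $u$. The join results then correspond bijectively to the tuples of $q_{\bar F}(\mathbf I)$ that agree with $u$ on their common attributes, which are exactly $\partial q_{\bar F}$. Every tuple over $\partial q_{\bar F}$ is the restriction of some such $u$. ∎

**Lemma 4.2.** *Let $\mathbf I'$ be one step from $\mathbf I$, the step being in $R_j$, and let $F\subseteq P-\{j\}$. Then*

$$D_{F\cup\{j\}}(\mathbf I')=D_{F\cup\{j\}}(\mathbf I)\qquad\text{and}\qquad D_F(\mathbf I')\le D_F(\mathbf I)+D_{F\cup\{j\}}(\mathbf I).$$

*Moreover, $LS_q(\mathbf I)=\max_{j\in P}D_{\{j\}}(\mathbf I)$.*

*Proof.* The equality holds because pinning $R_j$ discards $I_j$. For the inequality, fix any pins for $F$ and expand the resulting join size by (2). The summand for a tuple $t$ does not depend on $I_j$ and lies between $0$ and $D_{F\cup\{j\}}(\mathbf I)$. A step adds at most one summand and removes at most one, so the sum changes by at most $D_{F\cup\{j\}}(\mathbf I)$. Maximizing over the pins gives the inequality.

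For $F=\emptyset$, this says that a step in $R_j$ changes $|q(\mathbf I)|$ by at most $D_{\{j\}}(\mathbf I)$. The bound is attained by inserting the best pin for $R_j$, or by deleting it if it is already present. ∎

### 4.3 Residual Sensitivity as a Gradient

Introduce a variable $z_j$ for each $j\in P$, and define

$$p_{\mathbf I}(\mathbf z)=\sum_{F\subseteq P}D_F(\mathbf I)\,\mathbf z^F.$$

Its partial derivatives are

$$\partial_i p_{\mathbf I}(\mathbf z)=\sum_{F\subseteq P-\{i\}}D_{F\cup\{i\}}(\mathbf I)\,\mathbf z^F.\tag{4}$$

Let $g_{\mathbf I}(\mathbf s)=\max_{i\in P}\partial_i p_{\mathbf I}(\mathbf s)$. By Lemma 4.1, the sum in (3) is $\partial_ip_{\mathbf I}(\mathbf s)$. Together with Lemma 4.2, this gives

$$LS_q(\mathbf I)=g_{\mathbf I}(\mathbf 0),\qquad RS_q(\mathbf I)=\sup_{\mathbf s\in\mathbb N^P}e^{-\beta|\mathbf s|}g_{\mathbf I}(\mathbf s).\tag{5}$$

*Example 4.3.* Take $q=R_1(A,B)\bowtie R_2(B,C)$ with both relations private, and let $m_j$ be the largest frequency of a $B$-value in $I_j$. Then $p_{\mathbf I}=|q(\mathbf I)|+m_2z_1+m_1z_2+z_1z_2$. Its gradient is $(m_2+z_2,\ m_1+z_1)$, so $RS_q(\mathbf I)=\max_{k\in\mathbb N}e^{-\beta k}(\max(m_1,m_2)+k)$.

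**Theorem 4.4.** *$RS_q$ is a $\beta$-smooth upper bound.*

*Proof.* Taking $\mathbf s=\mathbf 0$ in (5) gives $RS_q\ge LS_q$. Now let $\mathbf I'$ arise from $\mathbf I$ by a step in $R_j$. Write $p_{\mathbf I}=A+z_jB$, where $A$ and $B$ do not involve $z_j$. Lemma 4.2 says that the step leaves $B$ unchanged and raises each coefficient of $A$ by at most the matching coefficient of $B$. Hence, coefficient by coefficient,

$$p_{\mathbf I'}(\mathbf z)\le A+(z_j+1)B=p_{\mathbf I}(\mathbf z+\mathbf e_j).\tag{6}$$

Such an inequality is preserved by differentiation and by evaluation at a nonnegative point. Therefore

$$g_{\mathbf I'}(\mathbf s)\le g_{\mathbf I}(\mathbf s+\mathbf e_j).\tag{7}$$

By (5), the right side is at most $e^{\beta(|\mathbf s|+1)}RS_q(\mathbf I)$. Multiplying by $e^{-\beta|\mathbf s|}$ and taking the supremum gives $RS_q(\mathbf I')\le e^\beta RS_q(\mathbf I)$. ∎

**Theorem 4.5.** *The supremum in (3) is attained at some $\mathbf s$ whose coordinates are all less than $K=1/(1-e^{-\beta})$. Consequently, $RS_q(\mathbf I)$ is finite and can be computed in time polynomial in $N$ and $1/\beta$, with exponents depending only on $q$.*

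*Proof.* As a function of $s_j$ alone, $\partial_ip_{\mathbf I}(\mathbf s)$ equals $a+bs_j$ with $a,b\ge0$. If $s_j\ge K$, then $s_j-1\ge e^{-\beta}s_j$, so $a+b(s_j-1)\ge e^{-\beta}(a+bs_j)$. Thus lowering $s_j$ by one does not decrease $e^{-\beta|\mathbf s|}\partial_ip_{\mathbf I}(\mathbf s)$. Repeating this brings every coordinate below $K$.

Since $K<1+1/\beta$, at most $(2+1/\beta)^{n_P}$ vectors remain. Each of the $2^{n_P}-1$ required values $T_{\bar F}(\mathbf I)$ is found by computing a join of at most $n$ relations and taking its largest group. ∎

## 5 ANALYTICAL COMPARISONS

In each comparison we bound the coefficients in (4) by products and then sum them with the distributive law.

### 5.1 Comparison with Smooth Sensitivity

**Lemma 5.1.** *For $i\in P$ and $F\subseteq P-\{i\}$, we have $D_{F\cup\{i\}}(\mathbf I)\le e^{\beta|F|}SS_q(\mathbf I)$.*

*Proof.* Let $t_j$, $j\in F\cup\{i\}$, be optimal pins. Form $\mathbf I'$ by replacing $I_j$ with $I_j\cup\{t_j\}$ for each $j\in F$, so that $d(\mathbf I,\mathbf I')\le|F|$. Each relation of the pinned instance is contained in the corresponding relation of $\mathbf I'[i\leftarrow t_i]$. By Lemma 4.2 and the definition of $SS_q$,

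$$D_{F\cup\{i\}}(\mathbf I)\le|q(\mathbf I'[i\leftarrow t_i])|\le LS_q(\mathbf I')\le e^{\beta|F|}SS_q(\mathbf I).\qquad∎$$

**Theorem 5.2.** *For every instance $\mathbf I$,*

$$SS_q(\mathbf I)\le RS_q(\mathbf I)\le c_\beta^{\,n_P-1}SS_q(\mathbf I)\le\left(\frac{2}{\beta e^{1-\beta}}\right)^{n_P-1}SS_q(\mathbf I).$$

*In particular, (1) holds, with the convention $0^0=1$.*

*Proof.* The first inequality holds for every $\beta$-smooth upper bound. For the second, substitute Lemma 5.1 into (4):

$$\partial_ip_{\mathbf I}(\mathbf s)\le SS_q(\mathbf I)\sum_{F\subseteq P-\{i\}}e^{\beta|F|}\mathbf s^F=SS_q(\mathbf I)\prod_{j\in P-\{i\}}(1+e^\beta s_j).\tag{8}$$

Each factor is at most $c_\beta e^{\beta s_j}$, so $e^{-\beta|\mathbf s|}\partial_ip_{\mathbf I}(\mathbf s)\le c_\beta^{\,n_P-1}SS_q(\mathbf I)$.

For the third, use $x\le e^{x-1}$ on the terms defining $c_\beta$. The term $k=0$ equals $1\le e^{\beta-1}/\beta$. For $k\ge1$, we have $e^{-\beta k}(1+e^\beta k)\le2e^\beta ke^{-\beta k}\le2e^{\beta-1}/\beta$. ∎

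The next result is not needed for the four guarantees. It shows that the short argument loses nothing in the worst case.

**Proposition 5.3.** *For every $n_P\ge1$ and $\beta>0$, there is a self-join-free query with $n_P$ private relations, one public relation, and infinite domains, on which $RS_q/SS_q$ comes arbitrarily close to $c_\beta^{\,n_P-1}$.*

*Proof.* Let $m=n_P$ and $q=R_1(x_1)\bowtie\cdots\bowtie R_m(x_m)\bowtie W(x_1,\dots,x_m,y)$, with only $W$ public. Fix $M>0$. For each nonempty $F\subseteq P$, choose a separate value $a_F$. Put $w_F=\lceil Me^{\beta(|F|-1)}\rceil$ tuples of the form $(a_F,\dots,a_F,y)$ into $W$, and put $a_F$ into $I_j$ exactly when $j\in P-F$.

Pinning the relations in $F$ to $a_F$ shows that $D_F(\mathbf I)\ge w_F$. Hence $\partial_ip_{\mathbf I}(\mathbf s)\ge M\prod_{j\in P-\{i\}}(1+e^\beta s_j)$, and $RS_q(\mathbf I)\ge Mc_\beta^{\,m-1}$.

Now pin one private relation $R_i$ in any instance $\mathbf I'$ with the same $W$. The join is empty unless the pin is some $a_F$ that occurs in all the other private relations. In that case it has $w_F$ results. Moreover $d(\mathbf I,\mathbf I')\ge|F|-1$, since $a_F$ had to be added to $R_j$ for every $j\in F-\{i\}$. By Lemma 4.2,

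$$0<SS_q(\mathbf I)\le\max_Fe^{-\beta(|F|-1)}w_F\le M+1.$$

Let $M\to\infty$. ∎

### 5.2 Comparison with Elastic Sensitivity

Elastic sensitivity is specified by a tree on $[n]$, each edge of which carries a set of attributes shared by its two endpoints. For acyclic $q$, this is a join tree. For cyclic $q$, one first drops join conditions to make the query acyclic, and the edges carry the attributes that are still joined. Our argument applies to any such labeled tree.

Root the tree at $i\in P$. For $j\ne i$, let $m_{ij}$ be the largest number of tuples of $I_j$ that agree on the attributes of the edge from $j$ to its parent. Following [5] and [1, Section 5.2],

$$ES_q(\mathbf I)=\max_{k\in\mathbb N}\ \max_{i\in P}\ e^{-\beta k}\prod_{j\in P-\{i\}}(m_{ij}+k)\prod_{j\notin P}m_{ij}.\tag{9}$$

**Theorem 5.4.** *For every instance $\mathbf I$, we have $RS_q(\mathbf I)\le ES_q(\mathbf I)$, with $ES_q$ as in (9).*

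*Proof.* Pin the relations in $F\cup\{i\}$, and build a join result by choosing one tuple per relation, from the root $i$ downward. There is at most one choice at a pinned relation, and there are at most $m_{ij}$ choices at an unpinned relation $j$. Thus $D_{F\cup\{i\}}(\mathbf I)\le\prod_{j\notin F\cup\{i\}}m_{ij}$, and (4) gives

$$\partial_ip_{\mathbf I}(\mathbf s)\le\prod_{j\in P-\{i\}}(m_{ij}+s_j)\prod_{j\notin P}m_{ij}.$$

Take $k=\max_js_j$. Since $s_j\le k\le|\mathbf s|$, it follows that $e^{-\beta|\mathbf s|}\partial_ip_{\mathbf I}(\mathbf s)\le ES_q(\mathbf I)$. ∎

*Remark.* In [1], the range of $k$ in $ES_q$ is written once as $0\le k\le N$ and later without an upper limit. By Theorem 4.5, our proof needs only $k<K$, so it also covers the truncated version whenever $N+1\ge K$. Some condition is necessary there: on the empty instance with $n_P=n\ge2$, the truncated quantity is $0$, while $RS_q>0$.

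## 6 FUTURE WORK

Two questions remain. With self-joins [2], one step changes several atoms at once, and we have not determined the optimal approximation factor in that setting. Also, the exact algorithm in Appendix A has an exponent that grows as $\beta$ decreases. We do not know whether $SS_q$ can be computed exactly with an exponent that depends on $q$ alone.

## A EXACT SMOOTH SENSITIVITY FOR FIXED $\beta$

Dong and Yi [1, Appendix A] compute $SS_q$ in time $N^{O(\log N)}$ by enumerating the instances within distance $O(\log N)$, and they leave polynomial time open. Inequality (8) shows that a constant distance is enough, so their enumeration becomes polynomial.

**Proposition A.1.** *For a fixed self-join-free query $q$ and fixed $\beta>0$, the value $SS_q(\mathbf I)$ can be computed in time polynomial in $N$. The exponent depends on both $q$ and $\beta$.*

*Proof.* Let $d(\mathbf I,\mathbf I')=k$. Applying (7) along a shortest sequence of steps gives a vector $\mathbf s$ with $|\mathbf s|=k$ such that $LS_q(\mathbf I')=g_{\mathbf I'}(\mathbf 0)\le g_{\mathbf I}(\mathbf s)$. By (8),

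$$e^{-\beta k}LS_q(\mathbf I')\le e^{-\beta k}(1+e^\beta k)^{n_P-1}SS_q(\mathbf I).$$

Choose $k_0=k_0(n_P,\beta)$ so that the right side is at most $SS_q(\mathbf I)/2$ for all $k>k_0$. Since $SS_q(\mathbf I)$ is finite, it equals the supremum over instances within distance $k_0$.

Such an instance has at most $k_0$ new values in each attribute. Renaming new values affects neither its distance from $\mathbf I$ nor its local sensitivity. We may therefore restrict each attribute to its values in $\mathbf I$ together with $k_0$ fixed further values, or all remaining values if there are fewer. If $q$ has $v$ attributes, this leaves $(N+k_0)^{O(vk_0)}$ sequences of at most $k_0$ steps.

For each sequence, compute the local sensitivity of the resulting instance by Lemmas 4.1 and 4.2, and multiply it by $e^{-\beta\ell}$, where $\ell$ is the length of the sequence. The largest of these numbers is $SS_q(\mathbf I)$. ∎
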